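# Minimax Regret of Score-Aware Reinforcement Learning and a Square-Root Law for Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many queueing and particle systems, the stationary distribution is a known function of the policy, up to an unknown base measure and unknown normalizing constants. This knowledge of the *score* has been used to estimate policy gradients, with local guarantees. We determine what it is worth for global policy optimization. To every score model we attach a capacity $\mathcal C^\star$. For systems with mixing time $\tau$, the minimax regret over $T$ steps is $\sqrt{\tau\mathcal C^\star T}$, up to logarithmic factors and an additive term polynomial in $\mathcal C^\star$. The number of states plays no role, and nothing is assumed about the optimization landscape or the value functions. For exponential families of fixed dimension $d$, with a convex parameter set and energy range $B$, we obtain the minimax regret at every horizon. It is $\tilde\Theta(\min\{T,\sqrt{\tau B^{d/2}T}\})$ when the sufficient statistic is known and $\tilde\Theta(\min\{T,\sqrt{\tau B^{d}T}\})$ when it is not.

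## 1 Introduction

Reinforcement learning (RL) in stochastic networks and particle systems must cope with very large state spaces. Many of these systems, however, have a stationary distribution of the form

$$p(s\,|\,\theta)=\frac1{Z(\theta)}\,\Phi(s)\prod_{i=1}^d\rho_i(\theta)^{x_i(s)}. \tag{1}$$

The agent knows $\rho$ and $x$, while the unknown dynamics enter through $\Phi$ and $Z$. Comte, Jonckheere, Sanders and Senen-Cerda (2025) used (1) to build score-aware gradient estimators (SAGEs), which need no value function. They proved convergence from initializations near a nondegenerate maximum, with regret $O(T^{3/4+\epsilon})$ after tuning.

Their experiments suggest a stronger conclusion: that the difficulty of learning is governed by the sufficient statistic $x$ and not by the number of states. Three questions follow. Does the score suffice to find a *globally* optimal policy? Which quantity replaces the number of states? Is an agent that knows the score provably faster than every agent that does not?

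We answer all three:

- We give an agent with global regret $\tilde O(\sqrt{\tau\mathcal C T})$ plus a lower-order term, where $\mathcal C=\sum_s\max_\theta p(s\,|\,\theta)$ (Theorem 1).
- We prove a matching minimax lower bound for each score model separately, in terms of the capacity $\mathcal C^\star=\sup_\Phi\mathcal C$ (Theorem 2).
- We show that, in exponential families, knowing the score takes the square root of the worst-case number of policies that must be explored (Theorem 5).

These results are statistical. Our agents enumerate a net of policies and are not computationally efficient in high dimension. We also assume bounded rewards and stability of all policies in the class, which Comte et al. (2025) do not.

### 1.1 Unknown Normalizing Constants

If the constants $Z(\theta)$ were known, importance sampling would let samples from a few policies evaluate all others. Without them, two obstacles appear. A policy may be covered by two sampled policies whose relative weight is unknown. It may also put most of its mass on states that have never been seen.

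A trace inequality shows that the first obstacle costs only a constant factor in variance (Lemma 8). The second forces an additive cost, which can be quadratic in $\mathcal C^\star$ (Proposition 3).

### 1.2 The Square-Root Law

Write $\eta=\log\rho$, and let $B$ bound $(\eta-\eta')^\top(x(s)-x(s'))$. The average reward can have a peak of relative width $1/B$, so an agent that ignores $x$ must search about $B^d$ cells. A narrow peak requires $\log Z$ to be sharply curved, and a convex function cannot be sharply curved everywhere. An agent that knows $x$ can measure this curvature and needs only about $B^{d/2}$ cells.

## 2 Related Works

### 2.1 Score-Aware Methods and Global Guarantees

Sanders, Borst and van Leeuwaarden (2012) optimize convex objectives online in product-form networks. Comte and Moyal (2025) apply score-aware gradients to quasi-reversible systems. Global guarantees for policy gradient typically rely on closure of the policy class or on gradient domination (Agarwal et al., 2021; Bhandari and Russo, 2024; Cesani et al., 2026). Neither property follows from (1).

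### 2.2 Importance Sampling and Coverage

The quantity $\mathcal C$ is the Shtarkov (1987) sum, called coverability in RL (Xie et al., 2023). When rounds are independent and the *normalized* distributions are known, regret $O(\sqrt{\mathcal C T\log|\Theta|})$ over a class $\Theta$ is due to McMahan and Streeter (2009). Papini et al. (2019) and Eldowa et al. (2024) develop this setting further. Amortila et al. (2024) allow unknown density ratios but assume a realizable class of value functions.

Our capacity is analogous to the spanning capacity of Jia et al. (2023), which is also a worst-case coverability. They show that their parameter does not suffice for online learning. Under (1), ours is both necessary and sufficient.

### 2.3 Methods That We Borrow

Pooling samples with unknown normalizing constants goes back to Bennett (1976) and Vardi (1985). We use Bennett's identity, simulated tempering (Marinari and Parisi, 1992), and the variance bound of Kipnis and Varadhan (1986). The scheme that certifies a constant fraction of a class and then recurses is from Kane et al. (2017).

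For $d=1$, the square-root phenomenon underlies the adaptive cooling schedules of Štefankovič, Vempala and Vigoda (2009). In higher dimension we rely on a covering theorem of Arya, da Fonseca and Mount (2024). To our knowledge, no minimax characterization was available for the model (1).

## 3 Problem Formulation

### 3.1 Basic Notation

For a measure $p$ and a function $f$, we write $p(f)=\sum_y p(y)f(y)$. The symbols $c$ and $c_d$ denote positive constants that may change between occurrences. The first is absolute and the second depends only on $d$.

### 3.2 Controlled Markov Chain

Let $\mathcal S$ and $\mathcal R\subset[0,1]$ be countable, with $0,1\in\mathcal R$. Set $\mathcal Y=\mathcal S\times\mathcal R$, and let $r(y)$ be the reward coordinate of $y$. Having observed $Y_0,\dots,Y_t$, the agent selects a policy $\theta_t\in\Theta$. Then $Y_{t+1}$ is drawn from an unknown kernel $P_{\theta_t}(\cdot\,|\,Y_t)$.

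**Assumption 1 (Score model).** There are known functions $w_\theta:\mathcal S\to(0,\infty)$ and an unknown $\Phi:\mathcal Y\to[0,\infty)$ such that $P_\theta$ has the stationary distribution
$$p_\theta(s,r)=w_\theta(s)\,\Phi(s,r)/Z_\theta .$$

We call $w$ the *score model*. A Markov decision process satisfying (1) fits this assumption once the action is included in the state, with $w_\theta(s,a)=\pi(a|s,\theta)\prod_i\rho_i(\theta)^{x_i(s)}$. The action can be omitted if the reward depends only on the state.

**Assumption 2 (Mixing).** There are known $\tau\in\mathbb N_+$ and $\mathcal L^\star\ge1$, and a function $\mathcal L:\mathcal Y\to[1,\infty)$, such that
$$\|P_\theta^t(\cdot\,|\,y)-p_\theta\|_{\rm TV}\le\mathcal L(y)\,2^{-\lfloor t/\tau\rfloor}\quad\text{for all }\theta,y,t,$$
and $\mathbb E[\mathcal L(Y_t)]\le\mathcal L^\star$ for all $t$ under every agent.

The case $\mathcal L\equiv1$ is uniform mixing. In general, the last condition follows from a common geometric Lyapunov function.

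### 3.3 Optimality Criterion

Let $J(\theta)=p_\theta(r)$ and $J^\star=\sup_\theta J(\theta)$. For a known horizon $T\ge2$, the regret is
$$\mathrm{Reg}_T=\mathbb E\Big[TJ^\star-\sum_{t=1}^T r(Y_t)\Big].$$

## 4 Minimax Regret

### 4.1 Capacity of a Score Model

The *coverability* of the system and the *capacity* of the score model are
$$\mathcal C=\sum_{y}\sup_\theta p_\theta(y),\qquad \mathcal C^\star=\sup_\Psi\sum_s\sup_\theta\frac{w_\theta(s)\Psi(s)}{\Psi(w_\theta)},$$
where $\Psi$ ranges over nonzero finitely supported measures on $\mathcal S$. The agent knows $\mathcal C^\star$ but not $\mathcal C$. We have $1\le\mathcal C\le\mathcal C^\star\le\min\{|\mathcal S|,|\Theta|\}$, the middle inequality following by truncating $\Phi$.

### 4.2 Upper and Lower Bounds

**Theorem 1 (Upper bound).** Let $\Theta$ be finite and $\ell=\log(2|\Theta|T\mathcal L^\star)$. There is an agent, depending only on $w,\tau,\mathcal L^\star,T$, such that in every system satisfying Assumptions 1 and 2,
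$$\mathrm{Reg}_T\le c\Big(\sqrt{\tau\,\mathcal C\,T\,\ell^3}+\tau(\mathcal C^\star)^{16}\ell^5\Big).$$

For a continuum of policies, one applies the theorem to a finite subset containing a $1/T$-optimal policy. Passing to a subset increases neither $\mathcal C$ nor $\mathcal C^\star$.

**Theorem 2 (Lower bound).** Let $w$ be any score model with $64\le\mathcal C^\star\le\infty$. For every $\tau$, $T$ and every agent, some system satisfying Assumptions 1 and 2 with $\mathcal L\equiv1$ has
$$\mathrm{Reg}_T\ge c\min\{T,\sqrt{\tau\,\mathcal C^\star T}\}.$$

Consider a sequence of score models in which $\tau$ and $\log(|\Theta|\mathcal L^\star)$ grow polynomially. By the two theorems, it can be learned from polynomially many steps if and only if $\mathcal C^\star$ grows polynomially.

The exponent 16 has not been optimized, but it cannot be reduced below 2.

**Proposition 3.** For every $k\ge2$, there is a score model with $\mathcal C^\star\le2k$ and $|\Theta|=k^2$ whose minimax regret is at least $c\min\{T,\tau k^2\}$.

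### 4.3 Exponential Families

A score model is *$(d,B)$-exponential*, with $B\ge1$, if $\Theta$ is a bounded subset of $\mathbb R^d$, $w_\eta(s)=e^{\eta^\top x(s)}$, and
$$(\eta-\eta')^\top(x(s)-x(s'))\le B\quad\text{for all }\eta,\eta'\in\Theta\text{ and }s,s'\in\mathcal S.$$

**Proposition 4.** Every $(d,B)$-exponential model has $\mathcal C^\star\le(81B)^{d/2}$.

This includes curved families. For convex families, the additive term of Theorem 1 can be removed. Below, $\tilde O$ hides a factor $c_d\log^{c_d}(2BT\mathcal L^\star)$.

**Theorem 5 (Square-root law).** Consider $(d,B)$-exponential models with $\Theta$ compact and convex, under Assumptions 1 and 2.

(i) An agent that knows $x$ can guarantee $\mathrm{Reg}_T=\tilde O(\sqrt{\tau B^{d/2}T})$. Every agent has regret at least $c_d\min\{T,\sqrt{\tau B^{d/2}T}\}$ in some such system.

(ii) An agent that knows $\Theta$ and $B$ and observes the states, but does not know the function $x$, can guarantee $\mathrm{Reg}_T=\tilde O(\sqrt{\tau B^{d}T})$. Every such agent has regret at least $c_d\min\{T,\sqrt{\tau B^{d}T}\}$ in some such system.

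The lower bounds hold with $\mathcal L\equiv1$, for all $B$ above a constant depending on $d$.

### 4.4 Proof Outline

**Step 1: Reduction to evaluation.** It suffices to estimate $J$ on a given set of policies, sampling only from that set and switching rarely (Appendix A).

**Step 2: Most policies can be inferred from the others.** Among order $(\mathcal C^\star)^2$ policies, at least half are dominated by a connected group of the others. The domination holds both pointwise and in the sense of Dirichlet forms (Appendix B.1).

**Step 3: Certification.** We sample random policies and run simulated tempering offline on their data. A test identifies the estimates that are accurate. By Step 2, each policy passes with probability about one half on average, so logarithmically many rounds suffice (Appendix B.2).

Appendix C proves the remaining upper bounds and Appendix D the lower bounds.

## 5 Examples

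### 5.1 Load-Balancing System

The load-balancing system of Comte et al. (2025), with $n$ servers and room for $N$ jobs, has $\binom{n+N}{n}$ states. Let $s_0$ count the free places. Then $p_\theta(s)\propto\prod_{i=0}^n q_i^{s_i}$ for positive loads $q_i$ depending on $\theta$.

Let $i$ maximize $q_i$. Moving units from the other coordinates to coordinate $i$ produces $\prod_{j\ne i}(s_j+1)$ states, each at least as likely as $s$. Hence $\sup_\theta p_\theta(s)\le\sum_i\prod_{j\ne i}(s_j+1)^{-1}$, and
$$\mathcal C\le(n+1)\big(1+\log(N+1)\big)^n .$$
For fixed $n$, the coverability in Theorem 1 is therefore polylogarithmic in the buffer size, whatever the service rates and the state-dependent reward.

### 5.2 Ising Model

Their Ising model with $m$ spins has $d=3$ and $B=O(m)$. Its natural parameters $(\beta J,\beta\mu h_{\rm left},\beta\mu h_{\rm right})$ range over a convex set. On any compact convex subset, Theorem 5 gives global regret $\tilde O(m^{3/4}\sqrt{\tau T})$, although there are $2^m$ configurations. The mixing time $\tau$ can be large at low temperature.

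## 6 Conclusion

The capacity of the score model determines the cost of global learning, and the unknown normalizing constants affect only logarithmic factors and a lower-order term. In exponential families, the score halves the exponent of $B$, but an exponential dependence on $d$ remains unavoidable in the worst case. We leave open the exact exponent of the additive term, between 2 and 16, and the extension to classes containing unstable policies.

## Appendix A. Preliminaries

Throughout Appendices A to C, the agent works with a finite class $\Theta$, and $\ell$ is as in Theorem 1. "With high probability" means with failure probability at most $e^{-c\ell}$, for a constant $c$ as large as needed. We use only polynomially many such events in $|\Theta|T$ (times $c_d$ in Appendix C), so union bounds apply.

### A.1 From Evaluation to Regret

Suppose that independent samples from any $p_\theta$ are available. An *$(a,b)$-evaluator*, with $a,b\ge1$, may first draw $b$ samples once, from any policies. Afterwards, given $\Theta'\subseteq\Theta$ and $\epsilon\in[1/(2T),1]$, it samples only policies of $\Theta'$ and changes policy at most $b$ times. With high probability, it uses at most $a/\epsilon^2+b/\epsilon$ samples and estimates $J$ within $\epsilon$ on all of $\Theta'$.

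**Lemma 6.** An $(a,b)$-evaluator yields an agent with $\mathrm{Reg}_T\le c(\sqrt{\tau aT\ell}+\tau b\ell^2)$.

*Proof.* To sample $p_\theta$, apply $\theta$ for $t_0=\tau\lceil\log_2(\mathcal L^\star T^2)\rceil$ steps and keep the last observation. By Assumption 2, all these samples can be coupled with exact ones, except with probability $1/T$.

We use phased elimination. In phase $m\ge1$, evaluate the surviving policies within $\epsilon_m=2^{-m}$, and discard those whose estimate is more than $2\epsilon_m$ below the best. After the first phase with $\epsilon_m\le1/T$, apply any survivor.

If all evaluations succeed, an optimal policy survives, and every policy used in phase $m$ has gap at most $8\epsilon_m$. Split the phases according to whether $\epsilon_m$ exceeds $\epsilon=\sqrt{at_0/T}$. This gives
$$\mathbb E\sum_{t<T}\big(J^\star-J(\theta_t)\big)\le c\big(\epsilon T+t_0a/\epsilon+t_0b\ell\big).$$

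It remains to bound the transients. The function $u_\theta=\sum_{t\ge1}(P_\theta^tr-J(\theta))$ satisfies $|u_\theta|\le\tau(\log_2\mathcal L+3)$ and
$$\mathbb E[r(Y_{t+1})-J(\theta_t)]=\mathbb E[u_{\theta_t}(Y_t)-u_{\theta_t}(Y_{t+1})].$$
The right-hand side telescopes between changes of policy, of which there are at most $cb\ell$. Jensen's inequality gives $\mathbb E\max_{t\le T}\log\mathcal L(Y_t)\le\log((T+1)\mathcal L^\star)$. The transients therefore contribute at most $c\tau b\ell^2$. ∎

### A.2 Comparing Two Policies

For policies indexed by $i$ and $j$, define the overlap $\mathrm{ov}(i,j)=\sum_y\min\{p_i(y),p_j(y)\}$.

**Lemma 7.** Let $\omega,\gamma\in(0,1]$. There is a test, using $c\ell/(\omega\gamma)^2$ samples from each of $p_i$ and $p_j$, with the following properties with high probability. If $\mathrm{ov}(i,j)\ge\omega$, it accepts. If it accepts, then $\mathrm{ov}(i,j)\ge\omega/2$ and it returns $\log(Z_i/Z_j)$ within $\gamma$.

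*Proof.* For $t>0$, let
$$F(t)=p_i(\min\{1,tw_j/w_i\}),\qquad G(t)=p_j(\min\{1,w_i/(tw_j)\}).$$
Then $Z_iF(t)=tZ_jG(t)$. The function $F$ is nondecreasing, $G$ is nonincreasing, and both equal $\mathrm{ov}(i,j)$ at $t=Z_i/Z_j$. Hence $\max_t\min\{F(t),G(t)\}=\mathrm{ov}(i,j)$.

Both integrands are monotone functions of $w_j/w_i$ with values in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical means $\hat F,\hat G$ are within $\omega\gamma/8$ of $F,G$, uniformly in $t$. Accept if $\min\{\hat F(t),\hat G(t)\}\ge3\omega/4$ for some $t$, and return $\log(t\hat G(t)/\hat F(t))$. In that case $F(t),G(t)\ge5\omega/8$, so both relative errors are at most $\gamma/5$. ∎

## Appendix B. Proof of Theorem 1

Set $n=\lceil200(\mathcal C^\star)^2\rceil$, $\omega=(n+1)^{-2}$, and $v_\theta=w_\theta/Z_\theta$.

### B.1 A Leave-One-Out Inequality

**Lemma 8.** Take any $n+1$ policies, with repetitions allowed, and join two indices if their overlap is at least $\omega$. For at least half of the indices $i$, there is a connected set $U\not\ni i$ such that
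$$v_i\le\sum_{j\in U}v_j\quad\text{on all of }\mathcal S, \tag{2}$$
$$\mathrm{Cov}_{p_i}(r,\phi)^2\le\frac{27\,\mathcal C}{n}\sum_{j\in U}\mathrm{Var}_{p_j}(\phi)\quad\text{for all square-integrable }\phi. \tag{3}$$

*Proof.* We take $U=V\setminus\{i\}$, where $V$ is the component of $i$, and discard four kinds of indices. We use the inequality
$$\sum_j a_j\le\max_ja_j+\sum_{j<j'}\min\{a_j,a_{j'}\},\qquad a_j\ge0. \tag{4}$$

*Connectivity.* Apply (4) to the numbers $p_j(y)$ for $j$ in an independent set, and sum over $y$. The set has size at most $\mathcal C+1/2\le2\mathcal C$. In particular, there are at most $2\mathcal C$ components.

In each component, grow a connected set from one vertex. While some vertex is at distance two from the set, add it together with an intermediate vertex. The initial vertices and those added at distance two form an independent set, so at most $4\mathcal C$ vertices are selected in total. Discard them. Every other vertex is adjacent to the selected set, so $V\setminus\{i\}$ is connected for each remaining $i$.

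*Pointwise domination.* Suppose that $m\ge1$ indices $i\in V$ have a state $s_i$ with $v_i(s_i)>\frac1{10}\sum_{j\in V}v_j(s_i)$. Summing over these indices, define
$$\Psi=\sum_i\frac{\delta_{s_i}}{\sum_{j\in V}v_j(s_i)}.$$
Then $\sum_{j\in V}\Psi(v_j)=m$. The definition of $\mathcal C^\star$ and the Cauchy–Schwarz inequality give
$$\mathcal C^\star\ge\sum_i\frac1{10\,\Psi(v_i)}\ge\frac m{10}.$$
Discard these indices, at most $20\,\mathcal C\mathcal C^\star$ over all components. The others satisfy $v_i\le\frac1{10}\sum_{j\in V}v_j$, which implies (2).

*A trace bound.* Fix $V$ and let $P=\sum_{j\in V}p_j$. On $L^2(P)$, set $g_j=p_j/P$ and $K\phi=\sum_{j\in V}\langle g_j,\phi\rangle g_j$. This operator is positive semidefinite and has finite rank, and
$$\mathcal E(\phi):=\langle\phi,(I-K)\phi\rangle=\sum_{j\in V}\mathrm{Var}_{p_j}(\phi),\qquad \operatorname{tr}K=\sum_{j\in V}\|g_j\|^2\le\sum_y\max_{j\in V}p_j(y).$$
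Apply (4) to the maxima over the different components. Overlaps between components are below $\omega$, so the traces sum to at most $\mathcal C+1/2\le2\mathcal C$.

The $p_j$ have a common support, so $\mathcal E$ vanishes only on constants. Let $(\phi_l)$ be an orthonormal eigenbasis of $K$ on the complement of the constants, with eigenvalues $\lambda_l\in[0,1)$. Define
$$\sigma_i^2=\sum_l\frac{\mathrm{Cov}_{p_i}(r,\phi_l)^2}{1-\lambda_l}.$$
By Cauchy–Schwarz, $\mathrm{Cov}_{p_i}(r,\phi)^2\le\sigma_i^2\,\mathcal E(\phi)$. We bound the array of squared covariances in both directions:
$$\sum_l\mathrm{Cov}_{p_i}(r,\phi_l)^2\le\|g_i\|^2,\qquad\sum_{i\in V}\mathrm{Cov}_{p_i}(r,\phi_l)^2\le\mathcal E(\phi_l)=1-\lambda_l.$$
The first is Bessel's inequality for $g_i(r-p_i(r))$, and the second uses $\mathrm{Var}_{p_i}(r)\le1$. Since $\frac1{1-\lambda}=1+\frac\lambda{1-\lambda}$, we obtain
$$\sum_{i\in V}\sigma_i^2\le\sum_{i\in V}\|g_i\|^2+\sum_l\lambda_l\le2\operatorname{tr}K.$$
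Discard the indices with $\sigma_i^2>16\,\mathcal C/(n+1)$. There are at most $(n+1)/4$ of them.

*Removing $i$ from the Dirichlet form.* Let
$$\kappa_i=\sum_{l:\,\lambda_l\ge1/2}\frac{\mathrm{Var}_{p_i}(\phi_l)}{1-\lambda_l}.$$
Then $\sum_{i\in V}\kappa_i=\#\{l:\lambda_l\ge1/2\}\le2\operatorname{tr}K$. Discard the at most $20\,\mathcal C$ indices with $\kappa_i>1/5$.

Take a remaining $i$. Up to a constant, write $\phi=\phi'+\phi''$, where $\phi'$ collects the eigenvalues $\lambda_l\ge1/2$. Then
$$\mathrm{Var}_{p_i}(\phi')\le\kappa_i\mathcal E(\phi')\le\tfrac15\mathcal E(\phi'),\qquad \mathrm{Var}_{p_i}(\phi'')\le\tfrac1{10}\|\phi''\|^2\le\tfrac15\mathcal E(\phi'').$$
Hence $\mathrm{Var}_{p_i}(\phi)\le\frac25\mathcal E(\phi)$, so $\mathcal E(\phi)\le\frac53\sum_{j\in U}\mathrm{Var}_{p_j}(\phi)$. This proves (3).

In total we discarded at most $44(\mathcal C^\star)^2+(n+1)/4\le(n+1)/2$ indices. ∎

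### B.2 One Round of Evaluation

A round receives a set $\Theta'$, an accuracy $\epsilon\le1$, and a guess $\hat{\mathcal C}$. Put
$$\delta=\tfrac1{10}\sqrt{\epsilon/n},\qquad N=\lceil c\ell/\epsilon\rceil,\qquad L=\lceil250\,\hat{\mathcal C}/(n\epsilon)\rceil,$$
with $c$ large.

1. **Sample.** Draw $n$ *pivots* independently and uniformly from $\Theta'$. From each pivot in turn, collect three batches of sizes $c\ell n^7/\epsilon$, $c\ell n$, and $4NL$. The remaining steps are offline.

2. **Calibrate.** Using the first batches, apply Lemma 7 to all pairs of pivots, with $\gamma=\delta/(2n)$. In each component $U$ of the graph of accepted pairs, add the estimated log-ratios along a spanning tree. This gives estimates $z_j$ of $Z_j$ up to a common factor. Set $u=|U|$ and $W=\sum_{j\in U}w_j/z_j$.

3. **Check coverage.** For each $U$ and $\theta\in\Theta'$ with $\sup_{\mathcal S}w_\theta/W<\infty$, put $g=(w_\theta/W)/\sup_{\mathcal S}(w_\theta/W)$. Let $\hat m$ be the empirical estimate of $\sum_{j\in U}p_j(g)$ from the second batches. Keep the pair $(U,\theta)$ if $\hat m\ge1/2$.

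4. **Temper.** In each $U$, simulate $Nu$ independent runs of length $L$. A run starts from a uniform index $I_1\in U$. At step $t$, it takes an unused sample $\tilde Y_t$ from the third batch of $I_t$. It then selects $I_{t+1}=j$ with probability $w_j(\tilde Y_t)/(z_jW(\tilde Y_t))$.

5. **Certify.** For each kept pair and each $\xi\in(\epsilon\mathbb Z\cap[0,1])\cup\{1\}$, compute for every run
$$X=\frac u{\hat mL}\sum_{t=1}^Lg(\tilde Y_t)\,(r(\tilde Y_t)-\xi).$$
Certify $\theta$ with value $\xi$ if the averages over runs satisfy $|\overline X|\le3\epsilon$ and $\overline{X^2}\le11\epsilon u$.

**Lemma 9.** With high probability, every certified value is within $10\epsilon$ of $J(\theta)$. If $\hat{\mathcal C}\ge\mathcal C$, the expected number of uncertified policies is at most $\frac23|\Theta'|$.

*Proof.* Condition on the success of step 2, and fix $U$. Rescale $\Phi$ so that the numbers $h_j=Z_j/z_j$ have mean one over $U$. Then $h_j\in[e^{-\delta},e^\delta]$. Define
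$$\bar p=\frac1u\sum_{j\in U}h_jp_j=\frac{\Phi W}u,\qquad m=u\,\bar p(g),$$
so that $g\bar p=(m/u)p_\theta$. By Hoeffding's inequality, $\hat m$ is within $1/10$ of $\sum_jp_j(g)$. Thus $m/\hat m\in[1/2,2]$ for every kept pair, and $|X|\le2u$.

For now, let the third batches be infinite. Let $\mathbb E_*$ refer to a run with $\mathbb P[I_1=j]=h_j/u$. Its law has density $h_{I_1}$ with respect to that of an actual run. Under $\mathbb E_*$, the chain $(\tilde Y_t)$ is stationary with law $\bar p$. Its transition operator $\bar K$ is self-adjoint and positive semidefinite on $L^2(\bar p)$, and
$$\langle\phi,(I-\bar K)\phi\rangle=\frac1u\sum_{j\in U}h_j\mathrm{Var}_{p_j}(\phi),\qquad \mathbb E_*X=\frac m{\hat m}(J(\theta)-\xi). \tag{5}$$

An actual run uses at most $L$ samples of a given pivot, and at most $e^{2\delta}L/u\le2L/u$ on average. By a Chernoff bound, batches of size $4NL$ suffice with high probability.

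*Accuracy.* Bernstein's inequality for $X^2\in[0,4u^2]$ gives
$$\tfrac12\mathbb EX^2-\epsilon u\le\overline{X^2}\le2\,\mathbb EX^2+\epsilon u. \tag{6}$$
If $\mathbb EX^2\le24\epsilon u$, the same inequality for $X$ gives $|\overline X-\mathbb EX|\le\epsilon$. In that case also
$$|\mathbb EX-\mathbb E_*X|=|\mathbb E[(1-h_{I_1})X]|\le2\delta\sqrt{24\epsilon n}\le\epsilon,$$
and therefore
$$|\overline X-\mathbb E_*X|\le2\epsilon. \tag{7}$$
A certified value has $\mathbb EX^2\le24\epsilon u$ by (6). Then (7) gives $|\mathbb E_*X|\le5\epsilon$, and (5) gives $|J(\theta)-\xi|\le10\epsilon$.

*Progress.* Suppose that $\theta$ satisfies (2) and (3) for a set of pivots that is connected in the sense of Lemma 8. This set lies in one component $U$ of step 2, and both inequalities persist for $U$. By (2), $W\ge e^{-\delta}v_\theta$. Hence $m=Z_\theta/\sup(w_\theta/W)\ge e^{-\delta}$, and the pair is kept.

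Let $f=g\,(r-J(\theta))$, so that $\langle f,\phi\rangle=(m/u)\mathrm{Cov}_{p_\theta}(r,\phi)$. The spectral theorem, (5), and (3) yield
$$\mathbb E_*\Big(\frac1L\sum_tf(\tilde Y_t)\Big)^2\le\frac2L\sum_{t\ge0}\langle f,\bar K^tf\rangle=\frac2L\sup_\phi\frac{\langle f,\phi\rangle^2}{\langle\phi,(I-\bar K)\phi\rangle}\le\frac{54\,e^\delta m^2\mathcal C}{Lun}.$$
After multiplication by $(u/\hat m)^2$, this is at most $\epsilon u$ when $\hat{\mathcal C}\ge\mathcal C$.

Choose $\xi$ within $\epsilon/2$ of $J(\theta)$. Replacing $J(\theta)$ by $\xi$ adds a term whose second moment is at most $(\epsilon u/2\hat m)^2\,\bar p(g)\le\epsilon^2u$. So $\mathbb E_*X^2\le4\epsilon u$ and $\mathbb EX^2\le5\epsilon u$. Also $|\mathbb E_*X|\le\epsilon$. By (6) and (7), $\theta$ is certified.

Finally, a uniform $\theta\in\Theta'$ is exchangeable with the pivots. By Lemma 8, it satisfies (2) and (3) with probability at least $1/2$. Adding the failure probabilities gives the claim. ∎

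### B.3 Combining the Bounds

For $\hat{\mathcal C}=1,2,4,\dots$, up to the first value that is at least $\mathcal C^\star$, perform $c\ell$ rounds with accuracy $\epsilon/10$. Remove policies once they are certified, and stop when none is left. By Lemma 9, with high probability this happens with $\hat{\mathcal C}<2\mathcal C$.

A round uses at most $c\ell(\hat{\mathcal C}/\epsilon^2+n^8/\epsilon)$ samples and $n$ changes of policy. We obtain an evaluator with $a=c\,\mathcal C\ell^2$ and $b=c(\mathcal C^\star)^{16}\ell^3$. Lemma 6 completes the proof. ∎

## Appendix C. Upper Bounds for Exponential Families

By restricting to its affine hull, we may assume that $\Theta$ affinely spans $\mathbb R^d$.

### C.1 Proof of Proposition 4

The argument follows Dudley's (1974) approximation of convex bodies. Fix a finitely supported $\Psi$, and put $v_\eta=w_\eta/\Psi(w_\eta)$. It suffices to bound the sum defining $\mathcal C^\star$ over each finite subset of $\Theta$. Let $\eta(s)$ maximize $v_\eta(s)$ over that subset.

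Apply John's theorem to $\operatorname{conv}(\Theta-\Theta)$ and rescale. This gives dual coordinates in which both $\Theta$ and $x(\mathcal S)$ have diameter at most $\sqrt{dB}$. Among the points $x(s)+\eta(s)$, choose a maximal $2\sqrt d$-separated family, indexed by states $s_j$. It has at most $(1+2\sqrt B)^d$ members.

Since $\alpha^\top\beta\le|\alpha+\beta|^2/4$, each $s$ has a $j$ with $(\eta(s)-\eta(s_j))^\top(x(s)-x(s_j))\le d$. Then
$$\frac{v_{\eta(s)}(s)}{v_{\eta(s_j)}(s)}\le e^d\,\frac{v_{\eta(s)}(s_j)}{v_{\eta(s_j)}(s_j)}\le e^d.$$
Summing against $\Psi$ gives $\mathcal C^\star\le e^d(1+2\sqrt B)^d\le(81B)^{d/2}$. ∎

### C.2 Upper Bound in Theorem 5(i)

Write $H$ for the convex parameter set, and let $\|\cdot\|$ be the norm with unit ball $H-H$. Subtracting a fixed $x(s_0)$ from $x$, we have $|u^\top x|\le B\|u\|$. Thus $A(\eta)=\log Z_\eta$ is convex and $B$-Lipschitz on $\mathbb R^d$. Rescale $\Phi$ so that $|A|\le B$ on $H$.

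We have $p_\eta\le e^{B\|\eta-\eta'\|}p_{\eta'}$, which has two consequences. First, it suffices to compete with a $1/(BT)$-net $\Theta$ of $H$, of size at most $(3BT)^d$. Second, rejection sampling from a point of $H$ simulates $p_\eta$ for every $\eta\in H^+:=H+(H-H)/B$, with acceptance probability at least $1/e$.

For $\eta\in H$, define the symmetric convex set
$$M(\eta)=\{u:\eta\pm u\in H^+,\ \Gamma_\eta(u)\le1\},\qquad\Gamma_\eta(u)=A(\eta+u)+A(\eta-u)-2A(\eta).$$
It contains $(H-H)/B$, because $e^{\Gamma_\eta(u)}=\mathbb E\,e^{u^\top(x(S)-x(S'))}$ for independent $S,S'\sim p_\eta$.

We use the following result.

**Covering theorem (Arya, da Fonseca and Mount, 2024).** Let $D\subset\mathbb R^k$ be a convex body with centroid at the origin, and let $0<\varepsilon\le1$. Then $D$ is covered by $2^{O(k)}\varepsilon^{-(k-1)/2}$ centrally symmetric convex bodies, each of which stays inside $(1+\varepsilon)D$ when dilated by a factor 2 about its center.

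**Lemma 10.** For $\Lambda\ge1$, the set $H$ can be partitioned into at most $(c\Lambda)^{d+1}B^{d/2}$ cells such that $\Lambda(\eta'-\eta)\in M(\eta)$ whenever $\eta$ and $\eta'$ share a cell.

*Proof.* Apply the covering theorem with $\varepsilon=1/(8B)$ to
$$D=\{(\eta,t):\eta\in H,\ |t|\le2B-A(\eta)\},$$
dilating about its centroid, whose last coordinate is zero. The dilation changes $t$ by at most $3\varepsilon B$ and $A(\eta)$ by at most $\varepsilon B$. Every point $(\eta,t)$ of the dilated body therefore satisfies
$$\eta\in H^+,\qquad t\le2B-A(\eta)+\tfrac12. \tag{8}$$

Cover each covering body $Q$, with center $q$, by at most $(1+4\Lambda)^{d+1}$ translates of $(Q-q)/(2\Lambda)$, and intersect them with $Q$. Assign $\eta$ to a piece containing $\hat\eta=(\eta,2B-A(\eta))$.

If $\eta$ and $\eta'$ share a piece, both points $\hat\eta\pm\Lambda(\hat\eta'-\hat\eta)$ lie in $q+2(Q-q)$, and so satisfy (8). Adding the two inequalities gives $\Gamma_\eta(\Lambda(\eta'-\eta))\le1$. ∎

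*Testing membership.* For $\eta\pm u\in H^+$, we have $\sum_y\sqrt{p_{\eta+u}p_{\eta-u}}=e^{-\Gamma_\eta(u)/2}$. By Cauchy–Schwarz,
$$\tfrac12e^{-\Gamma_\eta(u)}\le\mathrm{ov}(\eta+u,\eta-u)\le e^{-\Gamma_\eta(u)/2}.$$
Reject $u$ unless $\eta\pm u\in H^+$, and otherwise apply Lemma 7 with $\omega=1/6$ and $\gamma=1$. This uses $c\ell$ samples and accepts every $u\in M(\eta)$. An accepted $u$ has $\Gamma_\eta(u)\le2\log12<5$, so $u\in5M(\eta)$ by convexity.

*Learning $M(\eta)$.* We use determinant doubling, as for barycentric spanners (Awerbuch and Kleinberg, 2008). Start from a basis $u_1,\dots,u_d\in(H-H)/B$ of maximal absolute determinant. Test all vectors $\sum_it_iu_i$ with $t_i\in\frac1{5d}\mathbb Z$ and $\max_i|t_i|=2$. If one is accepted, substitute it for a $u_i$ with $|t_i|=2$, and repeat.

Each substitution doubles the absolute determinant, and accepted vectors lie in $\frac32(H-H)$. There are therefore at most $d\log_2(2B)$ substitutions. At termination, $P=\sum_i[-1,1]u_i$ satisfies
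$$\tfrac14M(\eta)\subseteq P\subseteq5d\,M(\eta).$$
The right inclusion holds because each $u_i\in5M(\eta)$. If the left one failed, some $v\in M(\eta)$ would have largest coordinate 4 in absolute value. Rounding $v/2$ to a tested vector changes it by an element of $\frac12M(\eta)$. The rounded vector would lie in $M(\eta)$ and be accepted, a contradiction.

Define the *region* of $\eta$ as $\eta+P/(15d)$. It contains $\eta+M(\eta)/(60d)$ and is contained in $\eta+M(\eta)/3$.

*Preprocessing.* While some point of $\Theta$ lies in no region, learn its region. By Lemma 10 with $\Lambda=60d$, no two selected points share a cell. With high probability, there are thus at most $c_dB^{d/2}$ regions, found within a fixed budget of $\tilde O(B^{d/2})$ samples.

*Evaluation.* Let $\eta'=\eta+u'$ and $\eta''=\eta+u''$ lie in the region of $\eta$. Put $R(u)=A(\eta+u)-A(\eta)-\nabla A(\eta)^\top u$, so that $0\le R\le\Gamma_\eta$. Since $u''$ and $2u'-u''$ belong to $M(\eta)$,
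$$\sum_y\frac{p_{\eta'}(y)^2}{p_{\eta''}(y)}=\exp\big(R(2u'-u'')+R(u'')-2R(u')\big)\le e^2 .$$
By Chebyshev's inequality, self-normalized importance sampling from $c/\epsilon^2$ samples of $p_{\eta''}$ estimates $J(\eta')$ within $\epsilon$ with probability at least $3/4$. The median of $c\ell$ repetitions succeeds with high probability.

Given $\Theta'$, we sample one policy of $\Theta'$ in each region that meets it. This is an evaluator with $a,b=\tilde O(B^{d/2})$. Lemma 6 gives the claim when $\tau B^{d/2}\le T$, and otherwise $\mathrm{Reg}_T\le T$ suffices. ∎

### C.3 Upper Bound in Theorem 5(ii)

Use the same net, and cover $H$ by at most $(9B)^d$ balls of radius $1/(4B)$. For a center $\eta$ and $\|u\|\le1/(4B)$, the function
$$z\mapsto p_\eta(re^{zu^\top x})\big/p_\eta(e^{zu^\top x})$$
is holomorphic and bounded by 5 on $|z|\le2$. Its value at $z=1$ is $J(\eta+u)$. By Cauchy's estimates, $J$ is within $5\cdot2^{-k}$ of a polynomial of degree $k$ on each ball. These polynomials form a space of dimension $D\le(k+1)^d$. Choose $k\le c_d\log T$ with $5(D+1)2^{-k}\le1/(4T)$.

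Among the points of $\Theta'$ in a ball, select at most $D$ whose vectors of monomials form a maximal-volume basis of their span. By Cramer's rule, every other such vector is a combination of these with coefficients in $[-1,1]$. Estimate $J$ at the selected points within $\epsilon/(2D)$ by averaging rewards, and interpolate.

This evaluator never uses $x$ and has $a,b=\tilde O(B^d)$. We conclude as in Appendix C.2. ∎

## Appendix D. Lower Bounds

All constructions use the *refresh chain*
$$P_\theta(\cdot\,|\,y)=(1-1/\tau)\,\delta_y+p_\theta/\tau,$$
started from a state with reward 0. It satisfies Assumption 2 with $\mathcal L\equiv1$. We reveal each refresh to the agent, which can only help it. The next lemma adapts the argument of Auer et al. (2002).

**Lemma 11.** Let $q_1,\dots,q_k:\Theta\to[0,1]$ satisfy $\sum_iq_i\le\alpha$, $\sup_\theta q_i\ge\beta$, and $k\ge4\alpha/\beta$. Set
$$\Delta=\min\Big\{\tfrac14,\ \tfrac\beta6\sqrt{\tau k/(\alpha T)}\Big\}.$$
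Suppose that in system $i$, a refresh under $\theta$ has mean reward $\frac12+\Delta q_i(\theta)$. Suppose also that its observation law $\nu_{i,\theta}$ satisfies $\mathrm{KL}(\nu_{0,\theta}\|\nu_{i,\theta})\le4\Delta^2q_i(\theta)$, for a reference system 0. Then every agent has regret at least $\beta\Delta T/2$ on average over $i$.

*Proof.* Let $Q_i\in[0,T]$ be the sum over times $t$ of $q_i$, evaluated at the policy used at the latest refresh (and zero before the first refresh). Conditioning on the refresh times shows that the regret in system $i$ is at least $\Delta(\beta T-\mathbb E_iQ_i)$.

There are $T/\tau$ refreshes on average. By the chain rule, the divergences between trajectory laws sum over $i$ to at most $4\Delta^2\alpha T/\tau$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_i\mathbb E_iQ_i\le\frac{\alpha T}k+T\sqrt{\frac{2\Delta^2\alpha T}{\tau k}}\le\frac{\beta T}2. \qquad∎$$

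### D.1 Proof of Theorem 2

Assume $\mathcal C^\star<\infty$. Otherwise, use an arbitrarily large number in its place. Choose a finitely supported $\Psi$ and policies $\theta(s)$ such that the numbers $m(s)=w_{\theta(s)}(s)\Psi(s)/\Psi(w_{\theta(s)})$ sum to at least $\mathcal C^\star/2$.

Retain each state independently with probability $m(s)/2$. Let $\Psi'$ give mass $\Psi(s)/m(s)$ to each retained state. Under $\theta(s)$, and in units of $\Psi(w_{\theta(s)})$, a retained state $s$ has weight 1. The other retained states have expected total weight at most $1/2$. By Markov's inequality, their weight is at most 1 with probability at least $1/2$.

Some realization of $\Psi'$ therefore has $k\ge\mathcal C^\star/8\ge8$ distinct states $s_i$, each with probability at least $1/2$ under $\theta(s_i)$. Fix it as the state marginal of $\Phi$.

In system $i$, the reward drawn at a refresh is Bernoulli with mean $\frac12+\Delta\mathbf 1[s=s_i]$. In system 0, all means are $\frac12$. Lemma 11 applies with $q_i(\theta)=p_\theta(s_i)$, $\alpha=1$, and $\beta=1/2$. ∎

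### D.2 Proof of Proposition 3

Take states $a_1,\dots,a_k$ with reward 0 and $b_1,\dots,b_k$ with reward 1. Then $\mathcal C^\star\le2k$. For a small $\zeta>0$, policy $(i,j)$ has weight 1 on $a_i$ and $b_j$, and weight $\zeta^3$ elsewhere.

For a hidden pair $(i^*,j^*)$, let $\Phi(a_{i^*})=\zeta^2$ and $\Phi(b_{j^*})=\zeta$. Let $\Phi$ equal 1 on the other $a_i$ and $\zeta^3$ on the other $b_j$. With probability $1-O(k\zeta)$, a refresh under $(i^*,j^*)$ returns $b_{j^*}$, and a refresh under any other $(i,j)$ returns $a_i$.

Let $T'=\min\{T,\lfloor\tau k^2/4\rfloor\}$. Run the agent in the reference system where $(i,j)$ always returns $a_i$. Some pair is used at a refresh by time $T'$ with probability at most $1/4$. Hide that pair.

For small $\zeta$, the first $T'$ rewards all vanish with probability at least $2/3$, while $J^\star\ge0.9$. These steps contribute regret at least $T'/2$. Later steps contribute nonnegative regret, since $\mathbb E\,r(Y_t)\le J^\star$ in a refresh chain. ∎

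### D.3 Lower Bounds in Theorem 5

*(i)* Let $k=1+\lfloor\sqrt{B/(2d)}\rfloor$, $\mathcal S=\{0,\dots,k-1\}^d$, $x(s)=s$, and $\Theta=[0,2(k-1)]^d$. This model is $(d,B)$-exponential. With $\Psi(s)=e^{-|s|^2}$, policy $2s$ gives state $s$ probability at least $(\sum_{j\in\mathbb Z}e^{-j^2})^{-d}\ge2^{-d}$. Hence $\mathcal C^\star\ge(k/2)^d\ge(B/8d)^{d/2}$, and Theorem 2 applies.

*(ii)* Let $\Theta=[0,1]^d$ and $\lambda=B/(2d)$. Take $3^dD$ states. Assign them labels $\sigma(s)\in\{-1,0,1\}^d$ uniformly at random, with $D$ states per label, and put $x(s)=\lambda\sigma(s)$. This model is $(d,B)$-exponential.

There are at least $\lambda^d$ centers $z\in\Theta\cap\lambda^{-1}\mathbb Z^d$. For each, let the state marginal of $\Phi$ be $e^{-z^\top x(s)}$, with Bernoulli rewards of mean $\frac12+\Delta\mathbf 1[\sigma(s)=0]$. Under $\eta$, the label 0 has probability
$$q_z(\eta)=\prod_{i=1}^d\big(1+2\cosh(\lambda(\eta_i-z_i))\big)^{-1}.$$
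Thus $q_z(z)=3^{-d}$. Each factor is at most $e^{-\lambda|\eta_i-z_i|}$, so $\sum_zq_z\le3^d$.

Average over the labeling. A state is drawn twice, or the initial state is redrawn, with probability $O(T^2/D)$. Up to this error in total variation, the states observed at refreshes are uniform and independent of the rewards. As $D\to\infty$, a refresh therefore reveals only a Bernoulli variable with mean $\frac12+\Delta q_z(\eta)$.

Lemma 11, with $\alpha=3^d$ and $\beta=3^{-d}$, bounds the average regret below by $c_d\min\{T,\sqrt{\tau B^dT}\}$. For large $D$, some center and some labeling attain half of this bound. ∎
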